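# Algorithms and nearly matching lower bounds for making approximately-convex functions convex

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex objectives are often available only through inexact evaluations. A standard model is a function $\tilde f$ of $d$ variables that is everywhere within $\Delta$ of an unknown 1-Lipschitz convex function. Li and Risteski showed that on the ball, up to logarithms, $\tilde f$ can be efficiently minimized to accuracy $\epsilon$ exactly when $\Delta\lesssim\max\{\epsilon^2/\sqrt d,\epsilon/d\}$.

The model promises that a nearby convex function exists. We ask whether one can be *evaluated*. Is there an algorithm that, given $x$ and queries to $\tilde f$, computes $g(x)$ for a single convex function $g$ within $\epsilon$ of $\tilde f$?

We show that the threshold for this task is $\epsilon/d$, up to one logarithm. For small constant $\epsilon$ the query complexity is $\exp(\Theta(d\Delta))$ up to polynomial factors, so it reaches $\exp(\Omega(\sqrt d))$ while minimization is still polynomial. The lower bound holds even for removing one percent of the non-convexity, and even with exponentially many bits of advice. In contrast, an algorithm that remembers its past answers can keep them convex all the way to the minimization threshold, and its memory must then grow almost linearly with the number of answers.

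## 1 Introduction

Algorithms for convex functions do much more than minimize them. They sample, integrate, and solve problems with integer constraints, and their analyses assume that the values they see come from a convex function. Values produced by a simulation or an inner solver rarely do. Often all we know is that the observed function $\tilde f$ satisfies $|\tilde f-f|\le\Delta$ for some convex $f$.

One response is to redesign each algorithm, as [BLNR15, LR16] did for minimization. Another is to repair the function once, by placing a *convexifier* in front of the oracle. On input $x$, a convexifier queries $\tilde f$ wherever it likes and returns $g(x)$ to high accuracy. Here $g$ is a convex function with $|g-\tilde f|\le\epsilon$. It need not be $f$, but it must be the same function for all inputs.

A convexifier yields a minimizer, so it cannot tolerate more error than the minimization threshold $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$. One might expect it to tolerate as much, since convex envelopes are computed by solving optimization problems. We show that only the second term of the threshold survives.

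**Theorem** (Algorithmic upper bound, informal). *On every convex subset of the unit ball there is a convexifier with running time $\mathrm{poly}(d,1/\epsilon)\cdot(1/\epsilon)^{O(d\Delta/\epsilon)}$. This is polynomial when $\Delta=O(\epsilon/d)$.*

**Theorem** (Information-theoretic lower bound, informal). *On the ball, every convexifier makes $\exp(\Omega(d\Delta/\epsilon))/\mathrm{poly}(d)$ queries. This remains true if its outputs only have to be within $0.99\Delta$ of $g$, and if it receives $e^{d/16}$ bits of advice about $\tilde f$.*

Getting within $\Delta$ of a convex function takes one query: output $\tilde f(x)$. So below the threshold essentially all of the non-convexity can be removed efficiently, and above it no fixed fraction can.

The difficulty lies in making separate evaluations agree. We also study *online* convexifiers, which see the requests in order and may let $g$ depend on them. On every convex body, their threshold is that of minimization.

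## 2 Prior work

Approximately convex functions go back to Hyers and Ulam [HU52], who studied the existence of a nearby convex function. The algorithmic literature has concentrated on minimization. [BLNR15] handle $\Delta=O(\epsilon/d)$ by simulated annealing, and [SV15] prove lower bounds. [LR16] give a polynomial-time algorithm on the ball for $\Delta=O(\max\{\epsilon^2/\sqrt d,\epsilon/d\})$ and show that this is optimal up to logarithms. The logarithms are sharpened in [PPTG23].

The closest work is that of Kerger, Molinaro, Jiang and Basu [KMJB24]. Given a first-order oracle with error $\zeta$, they answer $T$ requests online, consistently with a convex function at distance $2\zeta T$ from the true one. They make one oracle call per request, and remark that storing the history seems unavoidable. Our online algorithm uses their framework and makes more calls. It needs only function values, and its error does not grow with $T$. We also prove, in the value model, that the storage is necessary.

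Repairing a function so that it has a given property is called property reconstruction, in online [ACCL08] and local [SS10] versions. Convexity in two and three dimensions is treated in [CS11]. For the Lipschitz property on grids there are local algorithms and exponential lower bounds [JR13, AJMR15, LLRV23]. That work allows arbitrary inputs. Ours are promised to be uniformly close to convex, and every value may be moved by much more than the promised error. The lower bound closest in spirit to ours is that of [KS22], who use a hidden direction to limit the efficient black-box *smoothing* of Lipschitz functions.

We know of no earlier bounds on the query complexity of convexifying an approximately convex function in high dimension without memory.

## 3 Overview of results

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, $d\ge2$. Let $\mathcal K\subseteq\mathbb B$ be a nonempty compact convex set, given by its projection map $\Pi_{\mathcal K}$. Queries lie in $\mathcal K$, and query budgets are at least 1. Functions and algorithms are Borel measurable. Time counts real arithmetic operations and oracle calls.

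**Definition 3.1.** A function $\tilde f:\mathcal K\to\mathbb R$ is *$\Delta$-approximately convex* if $|\tilde f-f|\le\Delta$ on $\mathcal K$ for some 1-Lipschitz convex $f$.

We extend $f$ to $\mathbb R^d$ by $f(y)=\min_{z\in\mathcal K}\{f(z)+\|y-z\|\}$. It then has a subgradient in $\mathbb B$ at every point.

**Definition 3.2.** An *$(\epsilon,\eta)$-convexifier with $S$ bits of advice* is a randomized algorithm $\mathcal A$ with the following property. For every $\Delta$-approximately convex $\tilde f$ there are a string $\sigma\in\{0,1\}^S$ and a convex $g:\mathcal K\to\mathbb R$ with $|g-\tilde f|\le\epsilon$, such that
$$\Pr\big[\,|\mathcal A^{\tilde f}(x,\sigma)-g(x)|\le\eta\,\big]\ge 2/3\qquad\text{for every }x\in\mathcal K.$$

The advice can hold a shared random seed, or the result of unlimited preprocessing.

**Theorem 3.1** (Information-theoretic lower bound). *There is an absolute constant $c>0$ such that the following holds. Let $\gamma\in(0,1]$ and $0<\Delta\le\epsilon\le\gamma/10^4$. Every $(\epsilon,(1-\gamma)\Delta)$-convexifier on $\mathbb B$ with at most $e^{d/16}$ bits of advice has query budget*
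$$Q\ \ge\ \frac{c}{d^2}\exp\Big(c\gamma^3\,\frac{d\Delta}{\epsilon}\Big).$$

**Theorem 3.2** (Algorithmic upper bound). *Let $\epsilon,\eta\in(0,1]$ and $\Delta\le\epsilon/4$. On every $\mathcal K$ there is an $(\epsilon,\eta)$-convexifier without advice that runs in time*
$$\mathrm{poly}(d,1/\epsilon,1/\eta)\cdot(24/\epsilon)^{64\,d\Delta/\epsilon}.$$
*Its function $g$ is 1-Lipschitz and does not depend on $\eta$.*

For small constant $\epsilon$, the threshold for polynomial query complexity on the ball is therefore $\Delta=\Theta((\log d)/d)$. For minimization it is $\tilde\Theta(1/\sqrt d)$.

**Definition 3.3.** An *online convexifier* receives requests $x_1,x_2,\dots\in\mathcal K$ and returns $\hat g_t$ before seeing $x_{t+1}$. A run is *$(\epsilon,\eta)$-correct* if some convex $g$ satisfies $|g-\tilde f|\le\epsilon$ and $|\hat g_t-g(x_t)|\le\eta$ for all $t$. The convexifier has *$S$ bits of memory* if it carries only the counter $t$ and an $S$-bit string between requests.

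**Theorem 3.3** (Upper bound with memory). *Let $\Delta\le\epsilon\le1$ and $\delta\in(0,1)$. Suppose that $Q_0$ queries suffice to find an $\epsilon$-minimizer of any $\Delta$-approximately convex function on $\mathcal K$ with probability $2/3$. Then there is an online convexifier that is $(4\epsilon,0)$-correct with probability $1-\delta$, for arbitrarily many adaptively chosen requests. Its $g$ is 1-Lipschitz, and it also returns a subgradient of $g$ at each request. Request $t$ costs $O(Q_0\,\epsilon^{-2}\log^2\frac{2t}{\epsilon\delta})$ queries.*

Conversely, subgradient descent run against such a convexifier finds an $O(\epsilon)$-minimizer with $O(\epsilon^{-2})$ requests. The two tasks thus have the same threshold, up to a constant factor in $\epsilon$.

**Theorem 3.4** (Memory lower bound). *There is an absolute constant $c>0$ such that the following holds. Let $0<\Delta\le\epsilon\le10^{-5}$ and $4\le T\le e^{d/8}$. Consider an online convexifier on $\mathbb B$ with $S$ bits of memory and $Q$ queries per request. Suppose that for every $\Delta$-approximately convex $\tilde f$ and every fixed sequence of at most $T$ requests, it is $(\epsilon,\Delta/6)$-correct with probability at least $1-1/(2T)$. Then*
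$$Q\ge c\,d^{-2}\exp(c\,d\Delta/\epsilon)\qquad\text{or}\qquad (S+1)\,Q\ge c\,T\Delta/\epsilon .$$

### 3.1 Proof techniques

The lower bound compares three runs, started at points $x$, $x+a$ and $x-a$. We arrange that the run from $x$ sees one exactly convex function, while the runs from $x\pm a$ see another, lower by nearly $2\Delta$. To keep its outputs convex, the algorithm must add a larger correction at $x\pm a$, on average, than at $x$. We chain $n\approx\epsilon/\Delta$ such comparisons along a Gaussian random walk, and the correction is forced above $\epsilon$. Noticing that two functions are present takes about $\exp(\Omega(d/n))$ queries.

For Theorem 3.2 we use a Legendre transform of a log-partition function of $\tilde f$. This is convex for every $\tilde f$, and it can be evaluated by sampling at a temperature near $\epsilon/d$.

For Theorem 3.3 we search for an affine function that lies below all past answers and roughly below $\tilde f$. The first family of constraints is known exactly and the second has slack, so the oracle's errors do not accumulate.

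## 4 Information-theoretic lower bound

A first attempt is to take a ramp $y\mapsto(\langle v,y\rangle-b)_+$ and raise it on a thin slab $|\langle a,y\rangle|\le\kappa$, where $a$ is a short random vector. A run from $x$ knows nothing about $a$, so it stays in the slab. A run from $x+a$ starts outside the slab. However, it can learn $v$ and query a multiple of $v$, which lies in the slab, and then it sees both ramps.

The remedy is to perturb the slope as well, so that the second run learns $v+u$ instead of $v$. We raise the ramp only where both $\langle a,y\rangle$ and $\langle u,y\rangle$ are small. The second run can still reach that set, but only at points where both ramps vanish.

Throughout this section,
$$n=\Big\lceil\frac{16\epsilon}{\gamma\Delta}\Big\rceil\le\frac{17\epsilon}{\gamma\Delta},\qquad b=\frac1{250},\qquad \kappa=\frac{\gamma b}{16n},\qquad L=\frac{(2-\gamma)\Delta\,n}{b}.$$
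Note that $L\le8500\,\epsilon/\gamma\le0.85$ and $L\kappa\le\gamma\Delta/8$.

### 4.1 The family $\{R_t\}$

Fix a unit vector $e$. Let $N(s)$ denote the centered Gaussian distribution on $e^\perp$ with covariance $\frac{s}{d-1}I$. Its expected squared norm is $s$.

**Construction 4.1.** Draw independently $z\sim N(\frac5{100})$ and $a_1,u_1,\dots,a_n,u_n\sim N(\frac1{100n})$. For $0\le t\le n$ set
$$x_t=0.96\,e+z+\sum_{s\le t}a_s,\qquad v_t=e+z+\sum_{s\le t}u_s,$$
$$b_t=1+b+\frac{bt}{n},\qquad R_t(y)=L\,(\langle v_t,y\rangle-b_t)_+ .$$

**Construction 4.2** (Gadget). Draw $t$ uniformly from $\{1,\dots,n\}$, independently of the above. Let
$$W=\{y:\ |\langle a_t,y\rangle|\le\kappa,\ |\langle u_t,y\rangle|\le\kappa\},\qquad h(y)=\begin{cases}R_{t-1}(y)&y\in W,\\ R_t(y)&y\notin W.\end{cases}$$
The *test points* are $x_{t-1}$ and $x_t^\pm=x_{t-1}\pm a_t$. The gadget is *regular* if both of the following hold:

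- The components in $e^\perp$ of $x_{t-1},x_t^+,x_t^-,v_{t-1},v_t$ have norm at most $1/4$.
- The numbers $\langle v_{t-1},x_{t-1}\rangle$ and $\langle v_t,x_t^\pm\rangle$ are at least $1.009$.

For a regular gadget put $R=R_t$. For any other gadget, redefine $h=R=0$.

The five squared norms have means at most $0.06<1/16$, and the three inner products have mean $1.01$. Each of these eight quantities is an average of $d-1$ independent variables with bounded subexponential norm. By Bernstein's inequality, a gadget is irregular with probability at most $8e^{-c_0d}$, for an absolute constant $c_0>0$.

**Lemma 4.1.** *On $\mathbb B$, the function $R$ is convex and 1-Lipschitz, and $0\le h-R\le2\Delta$. Both $h$ and $R$ vanish outside the cell $C(e)=\{y\in\mathbb B:\|y-e\|<1/2\}$. The test points of a regular gadget lie in $C(e)$.*

*Proof.* We may assume that the gadget is regular. The Lipschitz constant is at most $L\|v_t\|\le0.85\sqrt{17/16}<1$.

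For $y\in W$, the argument of the ramp $R_{t-1}$ exceeds that of $R_t$ by $b/n-\langle u_t,y\rangle$, which lies in $[0,(1+\gamma/16)b/n]$. Hence $0\le h-R\le(1+\gamma/16)(2-\gamma)\Delta\le2\Delta$.

If $h(y)\ne0$ or $R(y)\ne0$, then $\langle v,y\rangle>1$ for some $v\in\{v_{t-1},v_t\}$. Since $v-e\perp e$,
$$\|y-e\|^2\le2(1-\langle e,y\rangle)<2\langle v-e,y-e\rangle\le\tfrac12\|y-e\|,$$
so $y\in C(e)$. Finally, a test point has squared norm at most $0.96^2+1/16<1$, and squared distance at most $0.04^2+1/16<1/4$ from $e$. ∎

### 4.2 One gadget

Let $A$ be a deterministic algorithm that makes at most $Q$ queries with any oracle. Its three *ideal runs* are the run on input $x_{t-1}$ with oracle $R_{t-1}$, and the runs on inputs $x_t^\pm$ with oracle $R_t$. The *points* of a run are its input and its queries. A run whose input is outside $\mathbb B$ is regarded as having no points.

**Lemma 4.2.** *There is an absolute constant $c_1\in(0,1]$ such that the following event $\mathcal G$ has probability at least $1-24Q\exp(-c_1\gamma^2d/n)$: the gadget is regular, and at every point of each ideal run, $h$ agrees with the oracle of that run.*

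*Proof.* Fix $t$. If $\xi\sim N(s)$ with $s\le1/n$, and $y\in\mathbb B$ is independent of $\xi$, then
$$\Pr\big[|\langle\xi,y\rangle|>\kappa\big]\le2\exp\Big(-\frac{\kappa^2n(d-1)}2\Big)\le2\exp(-c_1\gamma^2d/n).\tag{1}$$
Here $c_1\le\min\{c_0,1\}$ is a sufficiently small absolute constant.

*The run from $x_{t-1}$.* Its points are determined by $(x_{t-1},v_{t-1})$, so they are independent of $(a_t,u_t)$. They all lie in $W$, where $h=R_{t-1}$, unless one of $2(Q+1)$ events of type (1) occurs.

*The run from $x_t^+=x_t$.* Its points are determined by $p=x_t-0.96e$ and $q=v_t-e$. In each coordinate of $e^\perp$, in units of $\frac1{100(d-1)}$,
$$\mathrm{Var}(q)=5+\tfrac tn,\qquad \mathrm{Cov}(p,q)=5,\qquad \mathrm{Cov}(a_t,p)=\mathrm{Cov}(u_t,q)=\tfrac1n,$$
and $\mathrm{Cov}(a_t,q)=\mathrm{Cov}(u_t,p)=0$. Therefore
$$\xi=5a_t+\Big(5+\frac tn\Big)u_t-\frac qn$$
is uncorrelated with both $p$ and $q$. By joint Gaussianity it is independent of $(p,q)$. Its variance is at most that of $\xi+q/n$, so $\xi\sim N(s)$ with $s\le\frac{25+36}{100n}\le\frac1n$.

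Unless one of $Q+1$ events of type (1) occurs, every point $y$ of this run has $|\langle\xi,y\rangle|\le\kappa$. If such a point is outside $W$, then $h(y)=R_t(y)$ by definition. If it is in $W$, then
$$\langle q,y\rangle\le n(5\kappa+6\kappa+\kappa)\le\tfrac{12}{16}b.$$
This gives $\langle v_t,y\rangle\le1+\frac{12}{16}b$ and $\langle v_{t-1},y\rangle\le1+\frac{13}{16}b$. Both ramps vanish at $y$, so again $h(y)=R_t(y)$.

*The run from $x_t^-$.* Replacing $a_t$ by $-a_t$ preserves the distribution and the function $h$, and exchanges $x_t^+$ with $x_t^-$. So the same bound applies.

The total failure probability is at most $8(Q+1)e^{-c_1\gamma^2d/n}+8e^{-c_0d}\le24Qe^{-c_1\gamma^2d/n}$. ∎

On $\mathcal G$, induction on the queries shows that the three runs with oracle $h$ coincide with the ideal runs.

We say that $A$ *passes* a regular gadget if its output at each test point is within $2\epsilon$ of the value of $h$ there, and
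$$A(x_{t-1})-\tfrac12\big(A(x_t^+)+A(x_t^-)\big)\le2(1-\gamma)\Delta.\tag{2}$$
Irregular gadgets are always passed. If the three outputs are within $(1-\gamma)\Delta$ of a convex function that is within $\epsilon$ of $h$ at the test points, then $A$ passes.

**Lemma 4.3.** *Suppose that*
$$48\,nQ\le\exp(c_1\gamma^2d/n).\tag{3}$$
*Then $A$, with oracle $h$, fails to pass with probability at least $1/n$.*

*Proof.* For $0\le s\le n$, let $X_s$ be the correction $A^{R_s}(x_s)-R_s(x_s)$, clipped to $[-2\epsilon,2\epsilon]$. Set $X_s=0$ if $x_s\notin\mathbb B$. For $s\ge1$, define $X_s^-$ in the same way with $x_s^-$ in place of $x_s$. It has the same distribution as $X_s$. Put
$$Y=\tfrac12(X_t+X_t^-)-X_{t-1}\ \ge\ -4\epsilon.$$
Since $t$ is uniform, the expectation telescopes:
$$\mathbb EY=\frac{\mathbb EX_n-\mathbb EX_0}{n}\le\frac{4\epsilon}n\le\frac{\gamma\Delta}4.\tag{4}$$

Suppose that $\mathcal G$ holds and $A$ passes. Then the actual runs are the ideal ones, and none of the three corrections is clipped. Since $b_t\le1.008$, regularity places each test point in the linear part of its ramp. Also $x_{t-1}\in W$, or else $R_{t-1}$ and $R_t$ agree at $x_{t-1}$. We exclude the second case by including the condition $x_{t-1}\in W$ in $\mathcal G$; the proof of Lemma 4.2 already establishes it with the same probability bound. Thus
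$$R_{t-1}(x_{t-1})-\tfrac12\big(R_t(x_t^+)+R_t(x_t^-)\big)=\frac{Lb}n-L\langle u_t,x_{t-1}\rangle\ge(2-\gamma)\Delta-\frac{\gamma\Delta}8.$$
Subtracting (2) gives $Y\ge\frac34\gamma\Delta$.

Let $\rho$ be the probability that $\mathcal G$ fails or $A$ does not pass. Since $\gamma\Delta\le\epsilon$, we have $\mathbb EY\ge\frac34\gamma\Delta-5\epsilon\rho$. With (4), this gives $\rho\ge\gamma\Delta/(10\epsilon)\ge1.6/n$. By Lemma 4.2 and (3), $\mathcal G$ fails with probability at most $1/(2n)$. ∎

### 4.3 Many gadgets

Take a maximal set of unit vectors with pairwise distances at least 1. The caps $\{w:\langle e,w\rangle\ge1/2\}$ around them cover the sphere, and each has measure at most $e^{-d/8}$ [Bal97, Lemma 2.2]. So the set has at least $e^{d/8}$ elements. Their cells are disjoint.

**Construction 4.3.** Given $M\le\lceil e^{d/8}\rceil$, draw independent gadgets $(h^{(i)},R^{(i)})$ around $M$ of these vectors. Set $\tilde f=\sum_ih^{(i)}$.

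By Lemma 4.1, $\tilde f$ is within $\Delta$ of the 1-Lipschitz convex function $f=\Delta+\max_iR^{(i)}$. It equals $h^{(i)}$ on the $i$-th cell.

**Lemma 4.4.** *Let $\mathcal A(x,\sigma)$, $\sigma\in\{0,1\}^S$, be a randomized algorithm whose budget $Q$ satisfies (3). Suppose that for every $\tilde f$ from Construction 4.3, with probability at least $1/2$ over the coins, there is a $\sigma$ for which $\mathcal A^{\tilde f}(\cdot,\sigma)$, run with these coins on every input, passes all $M$ gadgets. Then $4nQ(S+1)\ge M$.*

*Proof.* Fix the coins and $\sigma$, and reveal the gadgets in rounds. A round reveals the first unrevealed gadget, say the $i$-th. If it is regular, we run the algorithm on its three test points and reveal every gadget whose cell is queried. The revealed gadgets then determine whether gadget $i$ is passed. A round reveals at most $3Q+1\le4Q$ gadgets, so there are at least $M/(4Q)$ rounds.

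Given the history before a round, the unrevealed gadgets are independent and have their original distributions. Condition further on all gadgets except the $i$-th. The algorithm is now a deterministic $Q$-query algorithm with oracle $h^{(i)}$, because $\tilde f-h^{(i)}$ is a fixed function. By Lemma 4.3, it fails gadget $i$ with probability at least $1/n$.

Hence all gadgets are passed with probability at most $\exp(-M/(4nQ))$. A union bound over $\sigma$ and an average over the coins give $\frac12\le2^S\exp(-M/(4nQ))$. ∎

### 4.4 Putting everything together

*Proof of Theorem 3.1.* Take $M=\lceil e^{d/8}\rceil$. Replace the convexifier by the median of $k=O(d)$ independent runs, so that it errs on each input with probability at most $1/(6M)$. With the right advice and probability at least $1/2$, it is within $(1-\gamma)\Delta$ of $g$ at all test points of regular gadgets. It then passes all gadgets.

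Suppose that the budget $kQ$ satisfies (3). Since $n\ge16$, we have $48nkQ\le e^{d/16}$. Lemma 4.4 then gives $S+1\ge12e^{d/16}$, a contradiction. Therefore
$$Q>\frac1{48nk}\exp\Big(\frac{c_1\gamma^3d\Delta}{17\epsilon}\Big).$$
If $n\le d$, this is the claimed bound. If $n>d$, then $\gamma^3d\Delta/\epsilon<17$, and for small $c$ the claim follows from $Q\ge1$. ∎

*Proof of Theorem 3.4.* Take $\gamma=1/2$. If (3) fails, the first alternative follows as above. Otherwise let $M=\lfloor(T-1)/3\rfloor\ge T/6$.

Request all $3M$ test points, using the origin as a placeholder for those of irregular gadgets. Then request one of these points again. Use the same coins for all $3M$ choices of this last request. With probability at least $1/2$, all the resulting runs are correct.

These runs share their first $3M$ answers, which are within $\Delta/6$ of one convex $g$ with $|g-\tilde f|\le\epsilon$. Each last answer is within $\Delta/3$ of the earlier answer at the same point, and hence within $\Delta/2$ of $g$. So the procedure that answers request $3M+1$ passes all gadgets, with the memory contents as $\sigma$. Lemma 4.4 gives $(S+1)Q\ge T/(24n)\ge T\Delta/(816\epsilon)$. ∎

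**Remark.** We used only that $s\mapsto s_+$ is convex, vanishes for $s\le0$, and has slope 1 for $s\ge0.001$. A fixed smooth function with these properties works as well. Both lower bounds therefore hold even if $f$ is infinitely differentiable, with each derivative bounded independently of $d$.

## 5 Algorithmic upper bounds

### 5.1 Without memory

The convex envelope of $\tilde f$ is its double Legendre transform. Computing the inner transform to accuracy much better than $\Delta$ would require optimizing the error itself. We replace the inner maximum by a soft maximum, which is an average and can be estimated to any accuracy. For $\tilde f=0$ this construction is essentially the entropic barrier of [BE15]. The use of nearly log-concave sampling follows [AK91, BLNR15].

Set
$$\tau=\frac{\epsilon}{8d\log(24/\epsilon)},\qquad \mathcal K_\tau=\mathcal K+\tau\mathbb B\subseteq2\mathbb B,\qquad F=\tilde f\circ\Pi_{\mathcal K}.$$
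Then $|F-f|\le\Delta+\tau$ on $\mathcal K_\tau$. Let $y_0=\Pi_{\mathcal K}(0)$. By subtracting $\tilde f(y_0)$ and adding it back to the output, we may assume $|F|\le3$. For $\theta\in\mathbb B$ define $H_\theta(y)=\langle\theta,y\rangle-F(y)$, so that $|H_\theta|\le5$ on $\mathcal K_\tau$. Let
$$\Lambda(\theta)=\tau\log\mathbb E_{y\sim\mathrm{Unif}(\mathcal K_\tau)}\,e^{H_\theta(y)/\tau},\qquad g(x)=\max_{\theta\in\mathbb B}\{\langle\theta,x\rangle-\Lambda(\theta)\}.$$
For $s\in[0,1]$, let $\pi_{\theta,s}$ be the distribution on $\mathcal K_\tau$ with density proportional to $e^{sH_\theta/\tau}$.

---

**Algorithm 1** Evaluating $g(x)$

1. Set $N=\lceil(48/\eta)^2\rceil$ and $\theta_1=0$.
2. For $j=1,\dots,N$: draw $y_j\sim\pi_{\theta_j,1}$ and set $\theta_{j+1}=\Pi_{\mathbb B}\big(\theta_j+\frac{x-y_j}{3\sqrt N}\big)$.
3. Set $\bar\theta=\frac1N\sum_{j\le N}\theta_j$.
4. For $j=1,\dots,N$: draw $s_j$ uniformly from $[0,1]$, then $z_j\sim\pi_{\bar\theta,s_j}$.
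5. Output $\langle\bar\theta,x\rangle-\frac1N\sum_jH_{\bar\theta}(z_j)$.

---

**Lemma 5.1.** *The function $g$ is convex and 1-Lipschitz, and $|g-\tilde f|\le\epsilon$ on $\mathcal K$.*

**Lemma 5.2.** *One can sample from $\pi_{\theta,s}$ within total variation distance $\delta$ in time $\mathrm{poly}(d,1/\tau,\log(1/\delta))\cdot e^{8\Delta/\tau}$.*

*Proof of Theorem 3.2.* Suppose first that the samples are exact. The function $\phi(\theta)=\langle\theta,x\rangle-\Lambda(\theta)$ is concave. Its gradient at $\theta_j$ is the conditional mean of $x-y_j$, a vector of norm at most 3.

Let $\theta^*$ maximize $\phi$ on $\mathbb B$. Expanding $\|\theta_{j+1}-\theta^*\|^2$ and summing over $j$ gives $\sum_j\mathbb E[\phi(\theta^*)-\phi(\theta_j)]\le3\sqrt N$. By concavity, $\mathbb E|g(x)-\phi(\bar\theta)|\le3/\sqrt N$.

Differentiating $\tau\log\mathbb E\,e^{sH_\theta/\tau}$ in $s$ shows that $\Lambda(\theta)=\int_0^1\mathbb E_{\pi_{\theta,s}}[H_\theta]\,ds$. So step 5 estimates $\phi(\bar\theta)$ with expected error at most $5/\sqrt N$. By Markov's inequality, the total error exceeds $\eta$ with probability at most $8/(\eta\sqrt N)\le1/6$.

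Using Lemma 5.2 with $\delta=1/(12N)$ for the $2N$ samples adds at most $1/6$ to this probability. Finally, $e^{8\Delta/\tau}=(24/\epsilon)^{64d\Delta/\epsilon}$, and Lemma 5.1 gives the properties of $g$. ∎

*Proof of Lemma 5.1.* The function $g$ is a maximum of affine functions with slopes in $\mathbb B$, so it is convex and 1-Lipschitz.

Fix $x\in\mathcal K$. If $\theta$ is a subgradient of $f$ at $x$, then $H_\theta\le\langle\theta,x\rangle-f(x)+\Delta+\tau$ on $\mathcal K_\tau$. Hence $g(x)\ge f(x)-\Delta-\tau$.

For the other direction let $\lambda=\epsilon/24$. The set $x+\lambda(\mathcal K_\tau-x)$ occupies a $\lambda^d$ fraction of $\mathcal K_\tau$ and lies within distance $3\lambda$ of $x$. On this set, $H_\theta\ge\langle\theta,x\rangle-f(x)-6\lambda-\Delta-\tau$ for every $\theta\in\mathbb B$. Hence
$$g(x)\le f(x)+\Delta+6\lambda+\tau+\tau d\log(1/\lambda)\le f(x)+\Delta+\epsilon/2.$$
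Together these give $|g-\tilde f|\le2\Delta+\epsilon/2\le\epsilon$. ∎

*Proof of Lemma 5.2.* We use two facts from [LS93].

- If a convex set of diameter at most $D$ is partitioned into measurable sets $E_1,E_2,E_3$, then every log-concave measure $\mu$ on it satisfies $\mu(E_3)\ge\frac{2\,\mathrm{dist}(E_1,E_2)}D\min\{\mu(E_1),\mu(E_2)\}$.
- Suppose a lazy reversible chain has conductance $\Phi$, and its initial density is at most $w_0$ times the stationary one. After $j$ steps it is within $\sqrt{w_0}\,(1-\Phi^2/2)^j$ of stationarity in total variation.

Write $\pi=\pi_{\theta,s}$ and $\nu=1+\Delta/\tau$. The potential $-sH_\theta/\tau$ is within $\nu$ of the function $s(f-\langle\theta,\cdot\rangle)/\tau$, which is convex and $(2/\tau)$-Lipschitz. So $\pi$ satisfies the first fact with $D=4$ and an extra factor $e^{-2\nu}$.

Run the lazy Metropolis chain for $\pi$, with proposals uniform in a ball of radius $r=\tau/(8\sqrt d)$. Start it uniformly in $y_0+\tau\mathbb B$, so that $w_0\le(2/\tau)^de^{10/\tau}$.

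*Overlap.* One-dimensional marginals of the uniform distribution on $\mathbb B$ have density at most $\sqrt d$. Every $y\in\mathcal K_\tau$ lies in some ball $z+\tau\mathbb B\subseteq\mathcal K_\tau$. If $\|y-z\|\le\tau/2$, all proposals from $y$ stay in that ball. Otherwise $y+r\zeta$ stays in it whenever $\zeta\in\mathbb B$ has component at most $-r/\tau$ along $y-z$. In both cases, at least $3/8$ of the proposals lie in $\mathcal K_\tau$.

If $y'\in\mathcal K_\tau$ and $\|y-y'\|\le r_0:=\tau/(64d)$, the proposal ball of $y'$ misses at most a fraction $\sqrt d\,r_0/r=1/8$ of that of $y$. So the two balls share a quarter of their volume inside $\mathcal K_\tau$. Proposals there are accepted with probability at least $e^{-2\nu-1/4}$. Allowing for laziness, the transition distributions from $y$ and $y'$ have common mass at least $\omega=e^{-2\nu}/11$.

*Conductance.* Let $\pi(E)\le1/2$. Let $E_1\subseteq E$ and $E_2\subseteq E^c$ consist of the points that cross to the other side with probability less than $\omega/2$, and let $E_3$ be the rest. By the overlap bound, $\mathrm{dist}(E_1,E_2)\ge r_0$.

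If $\min\{\pi(E_1),\pi(E_2)\}<\pi(E)/2$, then $\pi(E_3)\ge\pi(E)/2$. Otherwise isoperimetry gives $\pi(E_3)\ge e^{-2\nu}r_0\,\pi(E)/4$. By reversibility, the flow out of $E$ is at least $\omega\,\pi(E_3)/4$. Thus $\Phi=\Omega(e^{-4\nu}\tau/d)$, and the second fact completes the proof. ∎

### 5.2 With memory

We now prove Theorem 3.3. For $\theta\in\mathbb B$, the function $(\tilde f-\langle\theta,\cdot\rangle)/2$ is $\Delta$-approximately convex. So the assumed algorithm finds a $2\epsilon$-minimizer of $\tilde f-\langle\theta,\cdot\rangle$. By repeating it and keeping the best point, we make the $j$-th such call fail with probability at most $\delta/(2j^2)$. With probability at least $1-\delta$ no call fails, and we assume this from now on.

Put $\epsilon_t=\epsilon t/(t+1)$ and $\beta_t=\epsilon/(2t(t+1))$, so that $\epsilon_t=\epsilon_{t-1}+2\beta_t$. At request $t$ we construct an affine function $\ell_t$ with slope in $\mathbb B$ such that

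- **(a)** $\ell_t(x_s)\le\hat g_s$ for all $s<t$;
- **(b)** $\ell_t\le\tilde f+4\epsilon$ on $\mathcal K$;
- **(c)** $\ell_t(x_t)\ge f(x_t)-\epsilon_t$.

We answer with $\hat g_t=\max_{s\le t}\ell_s(x_t)$ and the slope of a maximizer. The following perceptron procedure searches for $\ell_t$ at a trial height $\lambda$.

---

**Algorithm 2** $\mathrm{Try}(\lambda)$

Start with $\theta=0$, and write $\ell(y)=\lambda+\langle\theta,y-x_t\rangle$.

1. While some $s<t$ has $\ell(x_s)>\hat g_s+\beta_t$, update $\theta\leftarrow\Pi_{\mathbb B}(\theta-\frac{\beta_t}4(x_s-x_t))$.
2. Find a $2\epsilon$-minimizer $z$ of $\tilde f-\ell$. If $\ell(z)>\tilde f(z)+2\epsilon$, update $\theta\leftarrow\Pi_{\mathbb B}(\theta-\frac\epsilon4(z-x_t))$ and go to step 1.
3. Otherwise return $\ell-\beta_t$.

Abort if the total number of updates exceeds $4/\beta_t^2$ in step 1, or $4/\epsilon^2$ in step 2.

---

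**Lemma 5.3.** *Any function returned by $\mathrm{Try}(\lambda)$ satisfies (a) and (b). If (c) holds at all earlier times and $\lambda\le f(x_t)-\epsilon_{t-1}$, the procedure does not abort.*

*Proof.* Property (a) is the exit condition of step 1. For (b), every $y\in\mathcal K$ satisfies $\tilde f(y)-\ell(y)\ge\tilde f(z)-\ell(z)-2\epsilon\ge-4\epsilon$.

For the second claim, let $\theta^*\in\mathbb B$ be a subgradient of $f$ at $x_t$, and let $\ell^*(y)=\lambda+\langle\theta^*,y-x_t\rangle$. Then $\ell^*\le f-\epsilon_{t-1}$. So $\ell^*(x_s)\le\hat g_s$ for $s<t$, and $\ell^*\le\tilde f+\epsilon$ on $\mathcal K$.

Each update therefore has the form $\theta\leftarrow\Pi_{\mathbb B}(\theta-mw/4)$, with $m\in\{\beta_t,\epsilon\}$, $\|w\|\le2$ and $\langle\theta-\theta^*,w\rangle>m$. It decreases $\|\theta-\theta^*\|^2$ by at least $m^2/4$. This quantity starts at no more than 1, so neither limit is exceeded. ∎

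*Proof of Theorem 3.3.* Bisect on $\lambda$, starting from the interval $[\tilde f(x_t)-2\epsilon,\ \tilde f(x_t)+\epsilon]$. Move the lower endpoint when $\mathrm{Try}$ returns, and the upper endpoint when it aborts. By Lemma 5.3, $\mathrm{Try}$ returns at the initial lower endpoint, and the upper endpoint is always at least $f(x_t)-\epsilon_{t-1}$.

After $O(\log(t+1))$ steps the interval has length at most $\beta_t$. Let $\ell_t$ be the function returned at its lower endpoint. Then $\ell_t(x_t)\ge f(x_t)-\epsilon_{t-1}-2\beta_t$, which is (c). The request makes $O(\epsilon^{-2}\log(t+1))$ minimization calls, each repeated $O(\log\frac{2t}{\epsilon\delta})$ times. The remaining work is polynomial in $d$, $t$ and $1/\epsilon$.

As in [KMJB24, Lemma 3.2], let $g=\max\{f-\epsilon,\ \sup_t\ell_t\}$. It is convex and 1-Lipschitz, and (b) gives $\tilde f-2\epsilon\le g\le\tilde f+4\epsilon$. By (a) and (c), $g(x_t)=\hat g_t$ for every $t$. The returned slope belongs to an affine minorant of $g$ that is tight at $x_t$, so it is a subgradient. ∎

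## 6 Discussion and open problems

### 6.1 Other Lipschitz constants and radii

For Lipschitz constant $G$ and radius $R$, rescaling divides $\epsilon$, $\eta$ and $\Delta$ by $GR$. The ratio $d\Delta/\epsilon$ is unchanged. So as long as $\epsilon/(GR)$ is below a small constant, the convexification threshold on the ball is $\epsilon/d$ up to a logarithm. The minimization threshold, by contrast, contains the term $\epsilon^2/(GR\sqrt d)$ and improves polynomially as $G$ decreases.

### 6.2 Remaining gaps

The exponents in Theorems 3.1 and 3.2 differ by a factor of order $\log(1/\epsilon)$. They match for constant $\epsilon$. We do not know which is correct as $\epsilon\to0$.

The two kinds of convexifier also support different uses. The function in Theorem 3.2 is fixed before any request. It can therefore be handed to any polynomial-time algorithm that tolerates inverse-polynomial evaluation error, including randomized and distributed ones. The function in Theorem 3.3 depends on the requests. Guarantees of deterministic algorithms carry over to it, but those of randomized algorithms need not, because the function may depend on their coins. It remains open whether some other general reduction transfers randomized guarantees in the range $\epsilon/d\ll\Delta\ll\epsilon^2/\sqrt d$.
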